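# Ridgeless Kernelized Wasserstein Natural Gradient: Thresholds for Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernelized Wasserstein natural gradient estimates the information matrix of an implicit model from $N$ samples and $M$ basis points. Its guarantees require a ridge penalty, but it is run without one, and the consistency of this ridgeless version was left open. We answer the question for the Gaussian kernel. The admissible $M$ is governed by the geometry of the model. With a density on a convex domain, the estimator is consistent throughout the optimal range $M=o(N)$. For ReLU generators of rank $p$ below the ambient dimension, the threshold is $N^{p/(p+1)}$ up to logarithms, and it is exactly of order $\sqrt{N\log N}$ when $p=1$. For general models of positive dimension it is $\log N/\log\log N$. Beyond the last two thresholds the estimator can return the Gauss–Newton matrix in place of the Wasserstein one.

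## 1 Introduction

Natural gradient methods (Amari, 1998) precondition the gradient by a metric on probability distributions, so that descent does not depend on the parametrization. For implicit models, which often have no density, a suitable choice is the Wasserstein metric (Li and Montúfar, 2018; Chen and Li, 2020). Its information matrix is obtained by projecting the Jacobian of the generator onto gradient fields. Omitting the projection gives the Gauss–Newton matrix, which depends on the generator and not only on the distributions it produces. See Caucheteux et al. (2026, Appendix G.2) for a comparison.

Arbel et al. (2020) estimate this projection with $M$ kernel basis functions. Building on Rudi et al. (2015) and Sutherland et al. (2018), they prove rates for a ridge penalty $\lambda>0$ and leave $\lambda=0$ open. Their numerically stable formula and their main experiments use $\lambda=0$, and they suggest $M=\lfloor d\sqrt N\rfloor$ on empirical grounds. The later algorithm of Moskovitz et al. (2021) also has no penalty on the test function.

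Results on least squares regression (Györfi et al., 2002) and on kernel interpolation (Liang and Rakhlin, 2020) do not settle the question. Regression noise is conditionally centered. Here the residual also contains a divergence-free field, whose orthogonality to gradients comes from integration by parts. A test function that is steep between the samples can destroy this orthogonality. Indeed, every vector field agrees with a gradient outside a set of small Lebesgue measure (Alberti, 1991). The usual remedy is to compare empirical and population norms. For $M$ polynomials on an interval this takes about $M^2$ uniform samples (Cohen et al., 2013), or $M\log M$ independent samples from a specially designed law (Cohen and Migliorati, 2017).

In this paper we determine how fast $M\to\infty$ may grow. The positive results require only a square-integrable Jacobian, with no smoothness of the field being estimated.

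| Model distribution | Consistent if | Can fail if |
|---|---|---|
| Density on a convex domain | $M=o(N)$ | $M\ne o(N)$ |
| Compact analytic $p$-manifold | $M=o(N/\log^{p+1}N)$ | $M\neq o(N)$ |
| ReLU generator of rank $p<d$ | $M=o\big((N\log N)^{\frac p{p+1}}\big)$ | $M\ge C(N\log^pN)^{\frac p{p+1}}$ |
| Positive dimension | $M=o\big(\frac{\log N}{\log\log N}\big)$ | $M\ne O\big(\frac{\log N}{\log\log N}\big)$ |

A logarithmic gap remains in the second row, and in the third when $p\ge2$.

We first show that the random Nyström space behaves like a space of polynomials of degree $O(M^{1/p})$. Related comparisons between Gaussians and polynomials appear in Platte and Driscoll (2005) and Belkin (2018). We then locate where such polynomials can hide from the sample. With a density, they can do so in the interior only on small islands, and a divergence-free field can be rerouted around them. The rerouting is in the spirit of homogenization on perforated domains (Jikov et al., 1994). With a ReLU generator they can hide along an entire crease, which cuts the flow. These two behaviors are random, multivariate counterparts of the results of Rakhmanov (2007) and of Coppersmith and Rivlin (1992) for equispaced points on an interval.

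Section 2 recalls the estimator. Section 3 states the consistency results, and Section 4 gives models showing their sharpness. Proofs are in the appendices.

## 2 Wasserstein Natural Gradient

### 2.1 General Formulation

Fix a parameter $\theta\in\mathbb R^q$ of an implicit model. Let $X=h_\theta(Z)\in\mathbb R^d$ have law $\rho$, and let $B=\nabla_\theta h_\theta(Z)\in\mathbb R^{d\times q}$. Throughout, $\mathbb E|X|^2+\mathbb E\|B\|^2<\infty$. The *Wasserstein information matrix* is defined by
$$u^\top G_Wu=\sup_{f\in C_c^\infty(\mathbb R^d)}2\,\mathbb E[\nabla f(X)\cdot Bu]-\mathbb E|\nabla f(X)|^2.\tag{1}$$
The *Gauss–Newton matrix* is $G_{GN}=\mathbb E[B^\top B]$.

Let $\mathcal S$ be the closure of $\{\nabla f:f\in C_c^\infty(\mathbb R^d)\}$ in $L_2(\rho)^d$. Its orthogonal complement consists of the fields with $\operatorname{div}(\rho w)=0$. For each $u$ there is an orthogonal decomposition
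$$Bu=\phi(X)+w(X)+\xi,\qquad \phi\in\mathcal S,\quad w\in\mathcal S^\perp,\quad \mathbb E[\xi\mid X]=0,\tag{2}$$
and $u^\top G_Wu=\mathbb E|\phi(X)|^2$.

### 2.2 The Ridgeless Nyström Estimator

Let $\mathcal H$ be the RKHS of the Gaussian kernel $k(x,y)=e^{-|x-y|^2/2}$. Any other fixed bandwidth reduces to this one by scaling. Take i.i.d. copies $(X_n,B_n)$ of $(X,B)$ and independent uniform indices $i_m\in\{1,\dots,d\}$. The basis points are drawn from the sample without replacement, so we may take the first $M\le N$:
$$\mathcal H_M=\operatorname{span}\{\partial_{i_m}k(X_m,\cdot):m\le M\}.$$
Write $\langle a,b\rangle_N=\frac1N\sum_{n\le N}a_n\cdot b_n$, where fields are evaluated at the $X_n$. Let $\widehat\Pi$ be the orthogonal projection onto $\{\nabla f:f\in\mathcal H_M\}$ for this inner product. Define
$$u^\top\widehat Gu=\sup_{f\in\mathcal H_M}2\langle\nabla f,Bu\rangle_N-\|\nabla f\|_N^2=\|\widehat\Pi Bu\|_N^2.\tag{3}$$
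By the Woodbury identity, the estimator of Arbel et al. (2020, Proposition 5) with $\lambda=0$ is $(\epsilon D+\widehat G)^{-1}\widehat{\nabla\mathcal L}$. Here $\epsilon D$ is the damping term and $\widehat{\nabla\mathcal L}$ estimates the Euclidean gradient of the loss.

## 3 Consistency of the Ridgeless Estimator

### 3.1 Decomposition of the Error

Only the divergence-free term in (2) can cause a bias when $M=o(N)$.

**Proposition 1.** *If $M\to\infty$ and $M=o(N)$, then for every model and every $u$,*
$$u^\top\widehat Gu=u^\top G_Wu+\|\widehat\Pi w\|_N^2+o_P(1).\tag{4}$$

The proof is in Appendix B.1.

### 3.2 Theory

We consider four alternative assumptions.

- **(A)** $\rho$ lives on an open convex set $\Omega\subseteq\mathbb R^d$. Its density is bounded, and is bounded below on bounded subsets of $\Omega$. We set $p=d$.
- **(B)** $\rho$ has a density bounded above and below on a compact real-analytic submanifold of dimension $p\ge1$ without boundary.
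- **(C)** $\rho$ lives on a finite union $S$ of closed convex polyhedra of dimension $p\ge1$. Its density with respect to $p$-dimensional volume is bounded, and is bounded below on bounded subsets of $S$.
- **(D)** For some $a,C>0$, every ball of radius $r$ has mass at most $Cr^a$. We set $p=1$.

Normal models satisfy (A), and uniform laws on spheres satisfy (B). Assumption (C) holds for a ReLU or leaky ReLU generator whose affine pieces are injective, when the latent variable is Gaussian on $\mathbb R^p$ or uniform on a cube. The images of different pieces may overlap.

The choice of basis points supplies a weak implicit regularization.

**Proposition 2.** *Under any of (A)–(D), there is $C$ such that, with probability tending to one as $M\to\infty$,*
$$\|f\|_{\mathcal H}\le M^{CM^{1/p}}\max_{m\le M}|\nabla f(X_m)|\qquad\text{for all }f\in\mathcal H_M.\tag{5}$$

When $M$ is a power of $N$, this factor is far too large for concentration in $\mathcal H$ to be useful. It is nevertheless matched by the rate at which elements of $\mathcal H$ are approximated by polynomials. This leads to the main result.

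**Theorem 3.** *Let $M\to\infty$, and suppose that one of the following holds:*

1. *(A) and $M=o(N)$;*
2. *(B) and $M=o(N/\log^{p+1}N)$;*
3. *(C) and $M=o\big((N\log N)^{p/(p+1)}\big)$;*
4. *(D) and $M=o(\log N/\log\log N)$.*

*Then $\widehat G\to G_W$ in probability. If moreover $G_W$ is invertible, $\epsilon D\to0$ and $\widehat{\nabla\mathcal L}\to\nabla\mathcal L$ in probability, then the ridgeless estimator converges in probability to $G_W^{-1}\nabla\mathcal L$.*

Proposition 2 is proved in Appendix B.1 and Theorem 3 in Appendix B.2.

### 3.3 Practical Considerations

**Number of basis points.** The rule $M=\lfloor d\sqrt N\rfloor$ is consistent under (A), (B) and (C), for every $p$. Under (C) with $p=1$, its margin is only a factor $\sqrt{\log N}$. The schedules of Arbel et al. (2020, Theorem 7), designed for $\lambda>0$, have $M\gtrsim\sqrt N\log N$. By Theorem 5 below they do not carry over to $\lambda=0$.

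**Finite precision.** Our results concern the exact pseudo-inverse and a fixed bandwidth. The failures in Theorems 5 and 6 use functions of very large RKHS norm. Discarding small singular values is a form of regularization and may conceal them.

## 4 Sharpness on Synthetic Models

In this section $q=1$ and $M\to\infty$. Proofs are in Appendix B.3.

### 4.1 Noisy Jacobians

**Proposition 4.** *Let $X$ have any non-atomic law with finite second moment, and let $\xi$ be an independent standard Gaussian vector. For $h_\theta(X,\xi)=X+\theta(e_1+\xi)$ at $\theta=0$, we have $G_W=1$ and $\widehat G=1+M/N+o_P(1)$.*

### 4.2 ReLU Generators

Let $\gamma:\mathbb R\to\mathbb R^2$ run counterclockwise around the boundary of $[0,1]^2$ at unit speed. For $1\le p<d$ and $b\in\mathbb R$, take $Z$ uniform on $[0,4]\times[0,1]^{p-1}$ and
$$h_\theta(z)=\big(\gamma(z_1+b\theta),\,z_2,\dots,z_p,\,0,\dots,0\big)+\theta e_1.\tag{6}$$
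For bounded $\theta$ this is a ReLU network with one hidden layer, and it satisfies (C). Its distributions form a translation family that does not depend on $b$.

**Theorem 5.** *For the model (6), $G_W=1$. There is $C=C(d)$ such that, if $M\ge C(N\log^pN)^{p/(p+1)}$, then at every $\theta$,*
$$\widehat G\to G_{GN}=1+b^2\quad\text{in probability.}$$

Thus, above the threshold, the limit is no longer a function of the family of distributions.

### 4.3 Smooth Generators

Analyticity in (B) cannot be replaced by any finite order of smoothness.

**Theorem 6.** *Let $r\ge2$ and suppose $\limsup M\log\log N/\log N=\infty$. There is a $C^r$ embedding $\gamma:\mathbb R/\mathbb Z\to\mathbb R^2$ with the following property. For $h_\theta(z)=\gamma(z+\theta)+\theta e_1$ and $Z$ uniform, $G_W=1$, while $\widehat G\to G_{GN}=1+\int|\gamma'|^2$ in probability along a subsequence.*

## A Preliminaries

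### A.1 Notation

Constants $C,c>0$ may depend on the model and on objects fixed before $N\to\infty$. We write *w.h.p.* for "with probability tending to one". The subscript $\rho$ refers to $L_2(\rho)$. For a polynomial $P$, $|P|_1$ is the sum of the absolute values of its coefficients.

### A.2 Standard Facts

**The Gaussian RKHS** (Steinwart and Christmann, 2008, Sections 4.3–4.4). The norm is translation invariant, $\partial_if(x)=\langle f,\partial_ik(x,\cdot)\rangle_{\mathcal H}$, and $\|e^{-|x|^2/2}\sum a_\alpha x^\alpha\|_{\mathcal H}^2=\sum\alpha!\,a_\alpha^2$. Hence, if $\deg P\le m$,
$$\|P(\cdot-y)k(y,\cdot)\|_{\mathcal H}\le\sqrt{m!}\,|P|_1.\tag{7}$$
By Cauchy–Schwarz, each $f\in\mathcal H$ is entire and $|f(x+iy)|\le e^{|y|^2}\|f\|_{\mathcal H}$. Its derivatives of order at most two are therefore bounded on $\mathbb R^d$ by $C\|f\|_{\mathcal H}$. Let $T_mf$ be its Taylor polynomial of degree $m$ at $0$. Cauchy's estimate at radius $\sqrt m$ gives, for fixed $R$ and large $m$,
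$$\sup_{|x|\le R}|\nabla f-\nabla T_mf|\le m^{-m/3}\|f\|_{\mathcal H}.\tag{8}$$
The gradients of elements of $\mathcal H$ lie in $\mathcal S$, by cutting off at infinity. They are dense in $\mathcal S$, since $\mathcal H$ contains all band-limited Schwartz functions.

**Polynomials.** Let $Q\subset\mathbb R^p$ be a convex body, let $E\subset Q$ have positive measure, and let $\deg P\le m$. The Remez inequality of Brudnyi and Ganzburg (1973) states that
$$\sup_Q|P|\le(4p|Q|/|E|)^m\sup_E|P|.\tag{9}$$
If $|P|\le1$ on a fixed cube, then $|P|_1\le C^m$, and $|\nabla P|\le Cm^2$ on that cube by Markov's inequality.

**Second moments.** Let $V$ be a deterministic finite-dimensional space of functions or fields, and let $w$ be deterministic and bounded. Summing variances over an orthonormal basis of $V$ gives
$$\sup_{g\in V,\ \|g\|_\rho\le1}|\langle w,g\rangle_N-\langle w,g\rangle_\rho|=O_P\Big(\|w\|_\infty\sqrt{\dim V/N}\Big).\tag{10}$$

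## B Proofs

### B.1 Preliminary Results

Define
$$\mathcal N=\{v:\|\widehat\Pi v\|_N=o_P(1)\},\qquad \mathcal F=\{v:\|v-\widehat\Pi v\|_N=o_P(1)\}.$$
Both are closed linear subspaces of $L_2(\rho)^d$, because projections are contractions and $\|v\|_N\to\|v\|_\rho$.

**Proof of Proposition 1.** We first show that $\mathcal S\subset\mathcal F$ whenever $M\to\infty$. Almost surely, for each $i$, the points $X_m$ with $i_m=i$ are dense in the support of $\rho$. A function orthogonal to all the spaces $\mathcal H_{M_0}$ thus has zero gradient on that support. So the $L_2(\rho)$ distance from $\phi\in\mathcal S$ to $\nabla\mathcal H_{M_0}$ tends to zero almost surely as $M_0\to\infty$. For fixed $M_0$, the best approximation depends only on the first $M_0$ basis functions, and the law of large numbers applies to its error. Hence $\phi\in\mathcal F$.

Next write $\xi=\xi'+\xi''$, where $\xi'$ is bounded and conditionally centered and $\mathbb E|\xi''|^2$ is arbitrarily small. Given the points and indices, the $\xi_n'$ are independent and centered, and $\widehat\Pi$ has rank at most $M$. So $\mathbb E\|\widehat\Pi\xi'\|_N^2\le\|\xi'\|_\infty^2M/N$, and $\|\widehat\Pi\xi\|_N=o_P(1)$.

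Finally, $\langle\widehat\Pi\phi,\widehat\Pi w\rangle_N=\langle\phi,w\rangle_N+o_P(1)=o_P(1)$. Expanding (3) gives (4). ∎

**Proof of Proposition 2.** W.h.p. $|X_m|\le M$ for all $m\le M$. Put $L=\lceil M^{1/p}\rceil$. We construct polynomials $R_m$ of degree at most $pL$ such that $R_m(X_{m'})=\delta_{mm'}$ and $|R_m(X_m+\cdot)|_1\le M^{CL}$.

Under (D), the basis points are $M^{-3/a}$-separated w.h.p., and we take
$$R_m(x)=\prod_{m'\ne m}\frac{(x-X_{m'})\cdot(X_m-X_{m'})}{|X_m-X_{m'}|^2}.$$

Under (A)–(C), $\rho$ is a finite sum of measures $\rho_j$ whose images under linear contractions $\pi_j:\mathbb R^d\to\mathbb R^p$ have bounded densities. Label each basis point by the component it came from.

Fix $m$ and $j$. Since $(L+1)^p>M$, some nonzero polynomial $P$ of degree at most $L$ in each variable vanishes at all $\pi_jX_{m'}$ with $m'\neq m$. Choose it as a function of those points only, with supremum norm $1$ on $[-M,M]^p$. By (9), for large $C$, the part of this cube where $|P|\le M^{-CL}$ has volume at most $M^{-2}$.

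The point $X_m$ is independent of $P$. A union bound shows that w.h.p. $|P(\pi_jX_m)|>M^{-CL}$ for every $m$, where $j$ is the label of $X_m$. Take $R_m=(P\circ\pi_j)/P(\pi_jX_m)$.

Now set $\ell_m(x)=(x-X_m)_{i_m}R_m(x)^2k(X_m,x)$. Then $\partial_{i_{m'}}\ell_m(X_{m'})=\delta_{mm'}$, and $\|\ell_m\|_{\mathcal H}\le M^{CL}$ by (7). By the reproducing property, each $f\in\mathcal H_M$ is the orthogonal projection of $\sum_m\partial_{i_m}f(X_m)\ell_m$ onto $\mathcal H_M$. This gives (5). ∎

### B.2 Consistency Results

The proof of Theorem 3 rests on the following statement about polynomials.

**Proposition 7.** *Let $Q$ be a cube or a coordinate patch, identified with $[-1,1]^p$, on which $\rho$ has a density bounded above and below. Put $Q_0=(-\frac12,\frac12)^p$. Let $L\ge N^c$, and let $\mathcal G$ be the set of $\mathbb R^d$-valued polynomials $g$ on $Q$ with degree at most $L$ and $\|g1_Q\|_N\le1$.*

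*(i) If $L^p\log N=o(N)$, then w.h.p. $\int_{Q_0}|g|^2\le C$ for all $g\in\mathcal G$.*

*(ii) If $L^{p+1}=o(N\log N)$ and $\varepsilon>0$, then w.h.p. $\int_{[-1,1]\times(-\frac12,\frac12)^{p-1}}|g|^2\le N^\varepsilon$ for all $g\in\mathcal G$.*

*(iii) Let $Q$ be a cube, $p=d\ge2$ and $L^d=o(N)$. Let $\rho w=\operatorname{div}\Psi$, where $\Psi$ is a smooth antisymmetric matrix field with compact support in $Q_0$. Then $\langle w,g\rangle_N=o_P(1)$ uniformly over the gradient fields $g\in\mathcal G$.*

**Proof of Theorem 3.** By Proposition 1 and polarization, it suffices to show that a dense subset of $\mathcal S^\perp$ lies in $\mathcal N$. The statement on natural gradients then follows by continuity. Note that $\|\widehat\Pi w\|_N$ is the supremum of $\langle w,\nabla f\rangle_N$ over
$$\mathcal U=\{f\in\mathcal H_M:\|\nabla f\|_N\le1\}.$$
This quantity increases with $M$, so in cases 1–3 we may assume $M\ge N^{1/3}$. Every $f\in\mathcal U$ has $|\nabla f(X_m)|\le\sqrt N$. By (5), w.h.p.
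$$\|f\|_{\mathcal H}\le\exp(CM^{1/p}\log M)\qquad\text{for all }f\in\mathcal U.\tag{11}$$
By (8), on any fixed ball, $\nabla f$ is then within $1/N$ of the gradient of a polynomial of degree $L=\lceil CM^{1/p}\rceil$. On cubes inside that ball, this gradient belongs to $2\mathcal G$.

*Case 1.* By Lemma 10(i), $\mathcal S^\perp=\{0\}$ if $d=1$. If $d\ge2$, that lemma and a partition of unity reduce us to the fields $w$ of Proposition 7(iii). These lie in $\mathcal N$ because $L^d=o(N)$.

*Case 2.* Cover the manifold by the images of $Q_0$ under finitely many charts that extend to bounded holomorphic maps on the complex ball of radius $3\sqrt p$. By (11) and Cauchy's estimate, in each chart $\nabla f$ is within $1/N$ on $Q$ of a polynomial of degree $L'=\lceil CM^{1/p}\log M\rceil$. Since $L'^p\log N=o(N)$, Proposition 7(i) gives $\|\nabla f\|_\rho\le C$ on $\mathcal U$.

Moreover, $\nabla f$ is within $1/N$ of a deterministic space of piecewise polynomial fields of dimension $o(N)$. Split $w\in\mathcal S^\perp$ into a bounded part and a remainder $w''$. By (10) and $\langle w,\nabla f\rangle_\rho=0$,
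$$\sup_{f\in\mathcal U}\langle w,\nabla f\rangle_N\le o_P(1)+\|w''\|_N+C\|w''\|_\rho .$$
The norm $\|w''\|_\rho$ can be made arbitrarily small.

*Case 3.* By Lemma 10(ii), we may assume that $w$ is bounded and supported in a compact set $E$ avoiding the faces of dimension at most $p-2$. Within each cell, $E$ is covered by finitely many regions of the form in Proposition 7(ii). Near a facet, we use a cube with one face on that facet.

Hence w.h.p. our polynomial gradients satisfy $\|g1_E\|_\rho\le CN^\varepsilon$. Their restrictions to $E$ lie in a deterministic space of dimension $O(L^p)$, and $\langle w,g\rangle_\rho=0$. By (10),
$$\|\widehat\Pi w\|_N=O_P\big(N^\varepsilon\sqrt{M/N}\big),$$
which tends to zero for small $\varepsilon$.

*Case 4.* Here the factor in (5) is $\Gamma=M^{CM}=N^{o(1)}$. By the bound on second derivatives, every $f\in\mathcal H_M$ satisfies $|\nabla f|\ge\|f\|_{\mathcal H}/(2\Gamma)$ on the ball of radius $r=c/\Gamma$ around some basis point.

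Partition $\{|x|\le M\}$ into $C(M/r)^d$ sets of diameter less than $r$. Those with mass below $t=M^{-2}(r/M)^d=N^{-o(1)}$ have total mass $O(M^{-2})$. So w.h.p. all $M$ balls have mass at least $t$. By Chernoff's bound, each then contains at least $Nt/4$ of the other samples. It follows that $\|f\|_{\mathcal H}\le N^{o(1)}$ on $\mathcal U$.

The functional $f\mapsto\langle w,\nabla f\rangle_N$ is an average of i.i.d. centered, square-integrable elements of $\mathcal H$. Its norm is $O_P(N^{-1/2})$, so $w\in\mathcal N$. ∎

**Proof of Proposition 7.** In all three cases $L^p=o(N)$. Every event below is uniform in $g\in\mathcal G$.

*Step 1: transfer to a torus.* By Lemma 8, w.h.p. $\sup_Q|g|\le C_1^L$. Let $\chi_1$ be the Bernstein polynomial on $[-1,1]$, of degree $O(L)$, of the indicator of $[-\frac58,\frac58]$. It takes values in $[0,1]$. By Hoeffding's inequality we can arrange that $\chi_1(t)\ge\frac12$ for $|t|\le\frac12$ and $\chi_1(t)\le C_1^{-L}$ for $\frac34\le|t|\le1$.

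Let $\chi(x)=\prod_i\chi_1(x_i)$, omitting the factor $i=1$ in case (ii). Choose $\Lambda\asymp L$, at least the degree of $\chi g$, such that $2\pi\Lambda$ is a power of two. Put
$$F(s)=(\chi g)\big(\cos(s_1/\Lambda),\dots,\cos(s_p/\Lambda)\big),\qquad s\in\mathbb T=(\mathbb R/2\pi\Lambda\mathbb Z)^p.$$
The frequencies of $F$ lie in $[-1,1]^p$. Let $\omega(s)=|\sin(s_1/\Lambda)|$ in case (ii), and $\omega=1$ otherwise.

Keep an initial segment of the sample of independent Poisson length with mean $N/2$. This length is at most $N$ w.h.p. Lift each retained point of $Q$ to a uniformly chosen preimage in $\mathbb T$. Consider the region where all coordinates appearing in $\chi$ satisfy $|x_i|\le\frac34$. There the lifted Poisson process has intensity at least $\kappa\omega$, where
$$\kappa=cN/\Lambda^p\to\infty.$$
Thin it to this intensity. Outside the region $|F|\le1$, and we use independent auxiliary points instead. We obtain a Poisson process $\Xi$ on $\mathbb T$ with intensity $\kappa\omega$ such that w.h.p.
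$$\sum_{t\in\Xi}|F(t)|^2\le CN.\tag{12}$$

*Step 2: good cubes.* Consider dyadic cubes $I\subset\mathbb T$ of side $r\in\{1,2,4,\dots\}$, and put $n_I=\kappa\int_I\omega$. The supremum of $\omega$ on $I$ is at most an absolute constant times its mean. So Lemma 8 applies on all these cubes with one constant $C_0$. Fix an integer $A\ge2C_0C_2$, with $C_2$ from Lemma 9.

Call $I$ *good* if $\Xi\cap I$ has at least $n_I/2$ points and satisfies the conclusion of Lemma 8 in degree $Ar$. By that lemma and the Poisson tail bound,
$$\mathbb P(I\text{ is bad})\le e^{-cn_I}\qquad\text{whenever }n_I\ge Cr^p.\tag{13}$$

Define
$$a_I^2=\frac1{n_I}\sum_{t\in\Xi\cap I}|F(t)|^2,\qquad F^*(s)=\sup_t|F(t)|e^{-|s-t|^{2/3}}.$$
Suppose that $t$ lies in a good cube $I$. Apply the inequality of Lemma 8 to the Taylor polynomial of $F$ at $t$ of degree $Ar$, and bound the remainder by Lemma 9. This gives
$$|F(t)|\le e^{Cr}a_I+(C_0C_2/A)^{Ar}F^*(t)\le e^{Cr}a_I+\tfrac12F^*(t).$$
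We also have $F^*(t)e^{-|s-t|^{2/3}}\le F^*(s)<\infty$. Therefore, if each $t$ is assigned a good cube $I(t)\ni t$ of side $r(t)$, then
$$F^*(s)\le2\sup_t\,e^{Cr(t)-|s-t|^{2/3}}a_{I(t)}.\tag{14}$$

*Step 3: proof of (i) and (ii).* In (i) take $r=1$. In (ii) take a power of two $r\in[\varepsilon'\log N,\,2\varepsilon'\log N)$, and note that $n_I\ge cr^{p+1}N/\Lambda^{p+1}$. In both cases $n_I/r^p\to\infty$ and $n_I/\log N\to\infty$, uniformly in $I$. There are $O(N)$ cubes of side $r$, so by (13) they are all good w.h.p. Then (14) gives
$$|F(s)|^2\le Ce^{Cr}\sum_Ie^{-2\operatorname{dist}(s,I)^{2/3}}a_I^2.$$
The function $\omega$ is $1/\Lambda$-Lipschitz and has mean at least $c/\Lambda$ on $I$. Hence $\kappa\omega(s)\le C(1+\operatorname{dist}(s,I))\,n_I/r^p$. Integrating and using (12), we get $\kappa\int|F|^2\omega\le Ce^{Cr}N$. Changing variables,
$$\int_Q|\chi g|^2\le\Lambda^{-p}\int_{\mathbb T}|F|^2\omega\le Ce^{Cr}.$$
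Since $\chi\ge2^{-p}$ on the regions in question, this proves (i). It proves (ii) on taking $\varepsilon'$ small.

*Step 4: control away from bad cubes.* From now on we are in case (iii), where bad cubes may occur. Let $U$ be the union of the unit dyadic cubes whose distance from every bad cube $I$ exceeds the square of the side of $I$.

For $s\in U$ and $t\in\mathbb T$, let $r(t)\ge1$ be the least power of two with $r(t)^2\ge|s-t|$. The dyadic cube of that side containing $t$ is good, and $r(t)\le1+2|s-t|^{1/2}$. Since $\frac12<\frac23$, (14) gives
$$F^*(s)^2\le\frac C\kappa\sum_{t\in\Xi}e^{-|s-t|^{2/3}}|F(t)|^2\qquad(s\in U).$$
By (12),
$$\Lambda^{-d}\int_U(F^*)^2\le C.\tag{15}$$

*Step 5: the remaining islands are small.* To each bad cube of side $r$, attach the concentric closed ball of radius $5\sqrt d\,r^2$. The union of these balls contains the $1$-neighborhood of $U^c$. Call its connected components *islands*. Let $\Delta(s)$ be the diameter of the island containing $s$, and $\Delta(s)=0$ if there is none. We claim that
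$$\sup_s\mathbb E\,\Delta(s)^2\to0.\tag{16}$$

We use a Peierls argument. By Vitali's lemma, an island is covered by the triples of a disjoint subfamily of its balls. So if $s$ lies in an island, there is a chain of disjoint balls, attached to bad cubes of sides $r_1,\dots,r_n$, such that the first triple contains $s$, consecutive triples meet, and $\Delta(s)\le C\sum r_i^2$.

Given the sides, there are at most $\prod_iCr_i^{4d}$ possible chains. The cubes of a chain are disjoint, so by (13) they are all bad with probability at most $\prod_ie^{-c\kappa r_i^d}$. Using $d\ge2$ and $(\sum r_i^2)^2\le2\prod e^{r_i^2}$, we obtain
$$\mathbb E\,\Delta(s)^2\le C\sum_{n\ge1}\Big(\sum_{r\ge1}Cr^{4d}e^{-(c\kappa-1)r^2}\Big)^n\to0.$$

*Step 6: rerouting.* Identify $Q_0$ with its preimage in $(0,\pi\Lambda)^d$. This multiplies distances by factors comparable to $\Lambda$. Extended by zero, $\Psi$ is then $C/\Lambda$-Lipschitz on $\mathbb T$.

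On each island $J$, let $\Psi_J$ be the value of $\Psi$ at some point of $J$. If $J\not\subset Q_0$, choose the point outside $Q_0$, so that $\Psi_J=0$. With $\eta=(1-\operatorname{dist}(\cdot,U^c))_+$, set
$$\widetilde\Psi=\Psi+\eta\,(\Psi_J-\Psi)\ \text{ on }J,\qquad\widetilde\Psi=\Psi\ \text{ off the islands}.$$
This field is antisymmetric, Lipschitz and compactly supported in $Q_0$. So $\int\operatorname{div}\widetilde\Psi\cdot g\,dx=0$ for every gradient $g$. Moreover, $\operatorname{div}\widetilde\Psi=0$ almost everywhere on $U^c$, and $|\operatorname{div}(\Psi-\widetilde\Psi)|\le C\Delta$, with derivatives taken in $x$. By (15) and (16),
$$|\langle w,g1_U\rangle_\rho|=\Big|\int_{U\cap Q_0}\operatorname{div}(\Psi-\widetilde\Psi)\cdot g\,dx\Big|\le C\Big(\Lambda^{-d}\int_{\mathbb T}\Delta^2\Big)^{1/2}=o_P(1).\tag{17}$$

*Step 7: return to the sample.* Fix a dyadic $\delta<1$. The functions on $Q_0$ that are constant on the dyadic $\delta$-cubes of $\mathbb T$ form a deterministic space of dimension $o(N)$. We apply (10) to it three times.

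First, $\rho(Q_0\setminus U)=o_P(1)$ by (16), since $\Delta\ge1$ off $U$. By (10) the empirical mass of this set is also $o_P(1)$. Cauchy–Schwarz gives $\langle w,g1_{U^c}\rangle_N=o_P(1)$.

Second, let $H$ equal the maximum of $F^*$ on each unit cube of $U$, and zero off $U$. The function $F^*$ varies by a bounded factor on unit cubes, so $\|H1_{Q_0}\|_\rho\le C$ by (15). By (10), the empirical mean of $H1_{Q_0}$ is at most $C+o_P(1)$.

Third, Lemma 9 gives a step function $\bar F$ on the $\delta$-cubes with $|\bar F|\le H$ and $|F1_U-\bar F|\le C\delta H$. On $Q_0$ we have $w\cdot g=(w/\chi)\cdot F$, where $w/\chi$ is deterministic and uniformly bounded. Applying (10) to $\bar F$ gives
$$|\langle w,g1_U\rangle_N-\langle w,g1_U\rangle_\rho|\le C\delta+o_P(1).$$
Since $\delta$ is arbitrary, these bounds and (17) prove (iii). ∎

### B.3 Inconsistency Results

The constant field $e_1$ always belongs to $\mathcal S$, and hence to $\mathcal F$.

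**Proof of Proposition 4.** Here $\phi=e_1$ and $w=0$. The basis points are distinct, so functions $\ell_m$ as in Appendix B.1 exist and the basis functions are linearly independent. An element of $\mathcal H_M$ whose gradient vanishes on the sample is orthogonal to itself. Hence $\widehat\Pi$ has rank $M$, and $N\|\widehat\Pi\xi\|_N^2$ has the law $\chi^2_M$. Also $\|\widehat\Pi e_1\|_N\to1$, and $\langle\widehat\Pi e_1,\xi\rangle_N$ is centered with variance at most $1/N$. Expand (3). ∎

**Proof of Theorem 5.** By translation invariance we may take $\theta=0$. Then $B=e_1+b\gamma'$. Since $\gamma$ is closed, $\gamma'\in\mathcal S^\perp$. This gives $G_W=1$ and $G_{GN}=1+b^2$. It remains to show that $\gamma'\in\mathcal F$.

Let $v=e_21_{\{x_1=0\}}$. The field $\gamma'+4v$ has zero circulation around the square. It is therefore the tangential gradient of a Lipschitz function, and lies in $\mathcal S$ by Lemma 10(ii). So it suffices to show that $v\in\mathcal F$.

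Write $y=(x_3,\dots,x_{p+1})$, and set
$$\ell=\big\lceil(N/\log N)^{1/(p+1)}\big\rceil,\qquad a=\ell^{-2},\qquad L=\lceil\ell\log N\rceil,\qquad n=\lceil A\log N\rceil,$$
with $A$ to be chosen. Define a polynomial $K$ of degree less than $2\ell$ by
$$K(\sin^2(s/2))=\frac{\sin^2(\ell s)}{4\ell^2\sin^2(s/2)}.$$
It satisfies $K(0)=1$ and $0\le K(t)\le\min(1,a/(4t))$ on $[0,1]$.

*A partition of unity.* Normalize $K(\sin^2(s/2))^n$ to have integral one over a period. By Bernstein's inequality the normalizing factor is $O(\ell n)$. The result is therefore at most $N4^{-n}$ for $\pi/\ell\le|s|\le\pi$.

Split $[0,\pi]$ into $\ell$ equal intervals, and convolve this kernel with the indicator of each interval together with its reflection. The results are polynomials in $\sin^2(s/2)$. Their tensor products are at most $N$ polynomials $\omega_\alpha(y)$ of degree $O(L)$, nonnegative on $[0,1]^{p-1}$, with sum one. Each is at most $CN4^{-n}$ outside a box $W_\alpha$ of side $C/\ell$. For $p=1$ there is a single term, equal to $1$.

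*Vanishing on the sample.* For each $\alpha$, let $(t_i)_{i\in I_\alpha}$ be the first coordinates of the samples with $0<x_1\le a$ and $y\in W_\alpha$. Put
$$P_\alpha(t)=K(t)^n\prod_{i\in I_\alpha}\big[(1-t/t_i)K(t)\big].$$
Each bracket is bounded by $a/t_i$ in absolute value on $[0,1]$. Since $Na|W_\alpha|\le C\log N$,
$$\mathbb E\prod_{i\in I_\alpha}2(a/t_i)^{1/2}\le(1+Ca|W_\alpha|)^N\le N^C.$$
Thus, w.h.p. and for all $\alpha$, $|I_\alpha|\le C_3\log N$ and $\prod_i a/t_i\le N^{C_3}$, with $C_3$ independent of $A$.

The polynomial $R=\sum_\alpha\omega_\alpha(y)P_\alpha(x_1)$ has degree $O(L)$. It equals $1$ on $\{x_1=0\}$ and is bounded by $N^{C_3}$ on the unit cube. At every sample with $x_1>0$ it satisfies $|R|\le CN^{C_3+2}4^{-n}$. By Markov's inequality, $|\nabla R|=O(L^2N^{C_3})$ on the cube.

Now let
$$P=x_2(3R^2-2R^3).$$
Then $\nabla P=e_2$ on $\{x_1=0\}$. For $A$ large, $\nabla P\to0$ uniformly on the other samples. Hence $\|\nabla P-v\|_N\to0$. Also $\deg P=O(L)$ and $|P|_1\le e^{CL}$.

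*Passing to $\mathcal H_M$.* Let
$$f=P\,e^{-|x|^2/2}\sum_{j\le L}\frac{(|x|^2/2)^j}{j!}.$$
Then $\nabla f-\nabla P\to0$ uniformly on the support, and $\|f\|_{\mathcal H}\le e^{CL\log L}$ by (7). By Lemma 11, projecting $f$ onto $\mathcal H_M$ changes its gradient on the support by at most
$$\exp(CL\log L-cM^{1/p}\log M).$$
This tends to zero once $M\ge C'L^p$, and $L^p\asymp(N\log^pN)^{p/(p+1)}$. So $v\in\mathcal F$. ∎

**Proof of Theorem 6.** Take $\theta=0$. On a $C^2$ embedded closed curve, a field belongs to $\mathcal S$ exactly when its circulation vanishes. Indeed, a $C^1$ field with zero circulation is the restriction of the gradient of a $C^1$ function on a tubular neighborhood. As before, $G_W=1$ and $G_{GN}=1+\int|\gamma'|^2$.

We construct piecewise polynomial $C^r$ embeddings $\gamma_j$ and nested intervals $J_j$. We will have $\gamma_{j-1}(z)=(z,0)$ on $J_j$, and all later changes will take place in $J_j$. Start from any such pair $\gamma_0,J_1$.

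Given $\gamma_{j-1}$, each of its arcs that is not contained in the horizontal axis lies in the zero set of an irreducible polynomial not divisible by $x_2$. Let $R$ be the product of these polynomials, and let $g=R^2e^{-|x|^2/2}$. This function is analytic and nonconstant on the axis. So there is $[s,t]$ in the interior of the left half of $J_j$ with $g(s,0)\ne g(t,0)$.

The field $1_{[s,t]}\nabla g(\gamma_{j-1})$ has nonzero circulation. Hence there are $b\in\mathbb R$ and $f_0\in\mathcal H$ with
$$\int_0^1\big|\gamma_{j-1}'+e_1-\nabla f_0(\gamma_{j-1})-b\,1_{[s,t]}\nabla g(\gamma_{j-1})\big|^2dz<1/j.\tag{18}$$

For large $N$, let $\delta=N^{-2r-2}$. Let $\beta$ be a piecewise polynomial $C^r$ function that equals $1$ on $[s,t]$ and falls to $0$ along two rescaled copies of a fixed ramp, each of length $N^{-2}$. Set $\gamma_j=\gamma_{j-1}+\delta\beta e_2$, so that $\|\gamma_j-\gamma_{j-1}\|_{C^r}=O(N^{-2})$. Let $J_{j+1}$ be an interval of length $N^{-2}$ in the right half of $J_j$.

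With probability at least $1-3/N$, no latent sample falls in the two new ramps or in $J_{j+1}$. On this event the data do not depend on later stages. Consider
$$f=f_0+b\,g\cdot\big(3(x_2/\delta)^2-2(x_2/\delta)^3\big),\qquad\|f\|_{\mathcal H}\le C_j\delta^{-3}.$$
The second term has zero gradient on the axis and on the zero set of $R$. On the raised segment its gradient is $b\nabla g$. By (18) and the law of large numbers, $\|B-\nabla f\|_N^2\le2/j$ w.h.p.

Outside the new ramps and $J_{j+1}$, the curve consists of polynomial arcs. Their number and degrees are bounded, and their masses are bounded below, independently of $N$. By Lemma 11, projecting $f$ onto $\mathcal H_M$ changes its gradient on these arcs by at most $C_jN^{6r+6}e^{-c_jM\log M}$.

By hypothesis, $M\log M/\log N$ is unbounded. We can therefore fix an arbitrarily large $N=N_j$ such that $\|B-\widehat\Pi B\|_N^2\le3/j$ with probability at least $1-1/j$, whatever the later stages are.

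If the $N_j$ grow fast enough, $\gamma_j$ converges in $C^r$ to an embedding $\gamma$. Along $(N_j)$,
$$\widehat G=\|B\|_N^2-\|B-\widehat\Pi B\|_N^2\to G_{GN}.\qquad∎$$

### B.4 Auxiliary Results

**Lemma 8.** *Let $t_1,\dots,t_n$ be i.i.d. in a cube $I\subset\mathbb R^p$, with density at most $b/|I|$. Let $m\ge1$ and $n\ge C(p)m^p$. With probability at least $1-e^{-cn}$, every scalar or vector polynomial of degree at most $m$ satisfies*
$$\sup_I|P|\le C_0^m\Big(\frac1n\sum_i|P(t_i)|^2\Big)^{1/2},\qquad C_0=16pb.$$

*Proof.* For scalar $P$, (9) shows that the set $\{|P|\ge(8pb)^{-m}\sup_I|P|\}$ has probability at least $\frac12$. These sets are superlevel sets of polynomials of degree $2m$, so they form a class of VC dimension $O(m^p)$. By the Vapnik–Chervonenkis inequality, with the stated probability each contains at least $n/4$ points. This gives the scalar bound. For vector polynomials, sum the squares of the components. ∎

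**Lemma 9.** *Let $F$ be a trigonometric polynomial on $\mathbb R^p$ with frequencies in $[-1,1]^p$, and let $F^*(s)=\sup_t|F(t)|e^{-|s-t|^{2/3}}$. There is a constant $C_2$, depending only on the dimensions, such that $|\nabla F|\le C_2F^*$. Moreover, for $r\ge1$ and $m\ge C_2r$, the Taylor polynomial of degree $m$ at $t$ approximates $F$ within $(C_2r/m)^mF^*(t)$ on any cube of side $r$ containing $t$.*

*Proof.* Take $a_n=cn^{-4/3}$ with $\sum a_n<1$, and use the classical product
$$\psi(z)=\frac{\sin2z}{\pi z}\prod_{n\ge1}\frac{\sin a_nz}{a_nz}.$$
Its Fourier transform equals $1$ on $[-1,1]$. From $|\sin z/z|\le e^{|\operatorname{Im}z|}\min(1,1/|z|)$ we get $|\psi(z)|\le Ce^{3|\operatorname{Im}z|-c|z|^{3/4}}$.

Since $F=F*\psi^{\otimes p}$ and $\frac23<\frac34$, it follows that $|F(t+\zeta)|\le Ce^{C|\zeta|}F^*(t)$ for all $\zeta\in\mathbb C^p$. Cauchy's estimates at radii $1$ and $m$ give the two claims. ∎

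Under (C), subdivide $S$ by all the hyperplanes defining its polyhedra, so that the resulting $p$-dimensional cells meet along common faces. Let $\Sigma$ be the union of the faces of dimension at most $p-2$.

**Lemma 10.** *(i) Under (A), the fields $\operatorname{div}\Psi/\rho$, with $\Psi$ antisymmetric, smooth and compactly supported in $\Omega$, are dense in $\mathcal S^\perp$.*

*(ii) Under (C), $\mathcal S$ contains the tangential gradient of every compactly supported Lipschitz function on $S$. The bounded elements of $\mathcal S^\perp$ with compact support in $S\setminus\Sigma$ are dense in $\mathcal S^\perp$.*

*Proof.* For each density claim, we show that a field $v$ orthogonal to the stated family lies in $\mathcal S$.

(i) The field $v$ is curl-free on the convex set $\Omega$. So $v=\nabla\psi$, with $\psi\in H^1$ on bounded parts of $\Omega$. Truncating the values of $\psi$, and then cutting off at infinity, approximates $v$ in $L_2(\rho)$. By convexity, the resulting function is an $H^1(\Omega)$ limit of elements of $C_c^\infty(\mathbb R^d)$. As the density is bounded, $v\in\mathcal S$.

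(ii) Let $\nu$ be normal to a cell containing $x_0$. Let $\eta$ be a test function whose support meets $S$ only in the relative interior of that cell. The gradient of $\eta(x)\,\nu\cdot(x-x_0)$ equals $\eta\nu$ on $S$. So all normal fields lie in $\mathcal S$.

Given a compactly supported Lipschitz function on $S$, extend it to $\mathbb R^d$ and mollify. The gradients are bounded, and any weak limit in $L_2(\rho)^d$ has the required tangential part. This proves the first claim.

Now let $v$ be orthogonal to the stated family. By Hahn–Banach, $v$ is an $L_1$ limit of smooth gradients on each compact subset of $S\setminus\Sigma$. So there are smooth $f_n$ with $\nabla f_n\to v$ in $L_1$ locally on $S\setminus\Sigma$. Subtract one constant from $f_n$ on each connected component of $S\setminus\Sigma$. The Poincaré and trace inequalities then give a limit $\psi$ whose traces agree on shared facets and whose gradient on each cell is the tangential part of $v$.

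By truncation we may assume that $\psi$ is bounded. We may then cut it off at infinity. We may also cut it off near $\Sigma$, using logarithmic cutoffs, because $\Sigma$ has codimension at least two. A partition of unity reduces us to a neighborhood in which $S$ consists of finitely many half-spaces glued along their common boundary.

Identify these half-spaces with the first one. On each, $\psi$ is its restriction to the first half-space plus an element of $H_0^1$. Approximate the common term by smooth functions, and the others by smooth functions vanishing near the boundary. This gives Lipschitz functions on $S$ that converge to $\psi$ in $H^1$ on each cell. Hence $v\in\mathcal S$. ∎

The last lemma is a version of the norming-set argument for Gaussian interpolation (Wendland, 2005, Chapter 11).

**Lemma 11.** *Let $\varphi_j:[0,1]^p\to\mathbb R^d$ be finitely many polynomial maps with $\rho\ge c_0(\varphi_j)_\#\mathrm{Leb}$. Let $\Pi_M$ be the orthogonal projection of $\mathcal H$ onto $\mathcal H_M$. Then w.h.p., for all $f\in\mathcal H$,*
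$$|\nabla(f-\Pi_Mf)|\le\exp(-cM^{1/p}\log M)\|f\|_{\mathcal H}\quad\text{on the images of the }\varphi_j.$$
*The constant $c$ and the probability bound depend only on $d$, $c_0$ and bounds on the number, degrees and images of the maps.*

*Proof.* Put $e=f-\Pi_Mf$. Then $\|e\|_{\mathcal H}\le\|f\|_{\mathcal H}$, and $\partial_{i_m}e(X_m)=0$ for all $m\le M$. For each $i$ and $j$, the basis points supply w.h.p. at least $cM$ i.i.d. uniform points of $[0,1]^p$ at which $\partial_ie\circ\varphi_j$ vanishes.

By (8), this function is within $n^{-n/3}\|f\|_{\mathcal H}$ of a polynomial of degree $O(n)$. Take $n=\lfloor c'M^{1/p}\rfloor$ with $c'$ small. Lemma 8 gives $\sup|\partial_ie\circ\varphi_j|\le C^nn^{-n/3}\|f\|_{\mathcal H}$, which is the claim. ∎
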